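# Dimension recovery and posterior shrinkage under the multiplicative gamma process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative gamma process is meant to delete redundant factors. This paper studies its posterior in Gaussian factor models with a fixed number of true factors, whose loadings are dense and random. The local scales have more than two degrees of freedom, and the gamma shapes may take any values for which the prior is well defined. If the number $p$ of variables exceeds some power of the sample size $n$, and $p=o(n\log n)$, the posterior retains exactly the true number of columns. The column precisions then climb an explicit staircase of powers of $p$, up to the level $(np)^{1/2}$. The infinite process places the true factors first, whereas every overfitted truncation places them last when $p$ is proportional to $n$ and the true loadings are large. For the infinite process, recovery can fail once $p/(n\log n)\to\infty$.

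*Keywords:* Factor model; Multiplicative gamma process; Number of factors; Posterior asymptotics; Shrinkage prior.

## 1. Introduction

Factorizations of unknown size are often fitted by including too many terms and leaving it to the prior to switch off the surplus. This avoids moves between models of different dimension, but it is justified only if the posterior switches off the right terms. For finite mixtures, Rousseau and Mengersen (2011) gave conditions under which this happens.

In factor analysis, a standard prior of this kind is the multiplicative gamma process of Bhattacharya and Dunson (2011), who proved weak posterior consistency for a fixed number of variables. Durante (2017) showed that its column variances need not be stochastically ordered, gave advice on its two shape parameters, and pointed to posterior recovery of the true dimension as the next question. Later proposals include the cumulative shrinkage process (Legramanti et al., 2020).

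Theory on the number of factors has since developed mainly for other procedures. Gao and Zhou (2015), Ohn and Kim (2022) and Ohn et al. (2024) prove consistency in sparse models, using priors with mass at exact zeros. Mauri and Dunson (2026) show that the empirical Bayes variances of redundant components vanish in a spectral method. Grushanina (2026) derives a conditional activation boundary for a spike-and-slab prior. On the negative side, Ma and Liu (2022) show that the prior can distort the magnitude of the loadings in high dimensions. None of these works determines how many columns the multiplicative gamma process keeps, which ones they are, or how strongly it shrinks the others.

This paper answers these three questions for the original prior, with its local scales, unknown noise variances and possibly infinitely many columns. The hyperparameters and the true rank are fixed, and the local scales have more than two degrees of freedom. The true loadings are dense and random, as in the simulation of Durante (2017), and the true noise variances are random too.

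Theorem 1 treats the range in which $p$ is at least a power of $n$ and $p=o(n\log n)$. It shows that the true dimension is recovered, and it gives the polynomial orders of the column precisions up to the level $(np)^{1/2}$. These orders do not involve the shape parameters. Theorem 2 shows that truncating the process reverses the intended order of the columns when $p$ is proportional to $n$ and the loadings are large. Theorem 3 shows that the order $n\log n$ cannot be improved for the infinite process.

## 2. The multiplicative gamma process in high dimensions

Let $Y$ be the $n\times p$ data matrix. The model is $Y=H\Lambda^{\mathrm T}+E\Sigma^{1/2}$, where $H$ and $E$ have independent standard Gaussian entries, $\Lambda$ has columns $\lambda_1,\dots,\lambda_k\in\mathbb R^p$, and $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. The rows of $Y$ thus have covariance $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$. The prior $\Pi$ takes $\sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma)$ and

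$$
\lambda_{jh}\mid\phi_{jh},\tau_h\sim\mathrm N(0,\phi_{jh}^{-1}\tau_h^{-1}),\qquad \phi_{jh}\sim\mathrm{Ga}(\nu/2,\nu/2),\qquad \tau_h=\prod_{l=1}^h\delta_l, \tag{1}
$$

with $\delta_1\sim\mathrm{Ga}(a_1,1)$ and $\delta_l\sim\mathrm{Ga}(a_2,1)$ for $l\ge2$. Put $\tau_0=1$ and $\theta_h=1/\tau_h$. Integrating out the local scales gives $\lambda_{jh}=\tau_h^{-1/2}z_{jh}$, where the $z_{jh}$ are independent with the Student $t_\nu$ density $f$.

Throughout, $\nu>2$, the true rank $k^0\ge1$ is fixed, and $k>k^0$ is either fixed or infinite. For finite $k$, the shapes $a_1,a_2>0$ are arbitrary. For $k=\infty$ it is assumed that $\Gamma'(a_2)>0$, that is, $a_2>1.4616\ldots$. This says that $\mathrm E(\log\delta_2)>0$, which is exactly when $\sum_h\theta_h$, and hence $\Omega$, is almost surely finite.

The data are generated with covariance $\Omega^0=\Lambda^0\Lambda^{0\mathrm T}+\Sigma^0$, where $\Lambda^0$ is $p\times k^0$ and $\Sigma^0$ is diagonal.

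**Condition 1.** The pairs formed by row $j$ of $\Lambda^0$ and $\Sigma^0_{jj}$ are independent draws from a fixed density $g$. For some constants $C$ and $b>1$,
$$g(u,v)\le C\,1(b^{-1}\le v\le b)\prod_{h=1}^{k^0}f(u_h).$$

**Condition 2.** Both $n$ and $p$ diverge, $p=o(n\log n)$, and $\ell_n=\log(np)/(2\log p)$ tends to a finite limit $\ell$.

Condition 1 allows Gaussian loadings, as well as any bounded density with compact support. Under Condition 2, $\ell\ge1$ and $n=p^{2\ell-1+o(1)}$. The case $\ell=1$ includes every positive finite limit of $p/n$.

A statement holds *a posteriori* if its posterior probability tends to one in expectation over the truth and the data. Write $\|\cdot\|$ for the Euclidean or operator norm, $\mu_i(A)$ for the $i$th largest eigenvalue of $A$, and $\preceq$ for the positive semidefinite order. Let $\Lambda_S$ be the submatrix with columns in $S$, and let $\hat\Omega=Y^{\mathrm T}Y/n$. The constants $c,C>0$ may change from line to line.

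The results depend on the convex function

$$
\Phi(t)=\nu\sum_{i=0}^{k^0-1}(t-i)_++\sum_{i=1}^{k-k^0}(\ell-t-i)_+,\qquad 0\le t\le k^0. \tag{2}
$$

To see where it comes from, measure negative log-probabilities in units of $\frac12p\log p$. A redundant column is invisible in the data once its entries have variance below $(np)^{-1/2}=p^{-\ell_n}$. Squeezing a column of precision $p^x$ to this level costs $(\ell-x)_+$. Giving it entries of order one costs $\nu x$, for $x\ge0$. Increments $\delta_h$ up to order $p$ are free on this scale, while larger powers of $p$ are prohibitive. So $\Phi(t)$ is the cheapest total when the last true factor has precision $p^t$.

Let $\Phi^*$ be the minimum of $\Phi$ and $\mathcal T$ the set of minimizers. The slope of $\Phi$ is at least $\nu-1$ beyond $(\ell-2)_+$, and therefore

$$
t\le(\ell-2)_+\quad\text{for every }t\in\mathcal T. \tag{3}
$$

The proofs transfer probability bounds from the prior to the posterior, by a device due to Barron (1988); see also Kleijn (2021). Let $Q$ be the joint law of the parameters and $Y$ under the prior, and let $m$ be the marginal density of $Y$ under $Q$. Let $m_0$ be the actual density of $Y$, with the truth integrated out. Suppose that

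$$
\mathrm{pr}\{m_0(Y)\le e^{B_n}m(Y)\}\to1. \tag{4}
$$

Then any events $A_n$ concerning the parameters and $Y$ satisfy
$$\mathrm E\,\Pi(A_n\mid Y)\le e^{B_n}\int\Pi(A_n\mid y)\,m(y)\,\mathrm dy+o(1)=e^{B_n}Q(A_n)+o(1).$$
Call $A_n$ *negligible* if $Q(A_n)=o(e^{-B_n})$. The complement of a negligible event holds a posteriori.

**Proposition 1.** *Under Conditions 1 and 2, (4) holds with $B_n=\frac12\{\Phi^*+o(1)\}\,p\log p$. If $\ell=1$, then also $B_n=o(n\log n)$.*

*Proof.* Fix $t\in\mathcal T$ and put $x_h=(t+h-k^0)_+$. Then $x_0=0$ and all increments lie in $[0,1]$. Let $k'=k$ if $k$ is finite, and $k'=k^0+\lceil\ell\rceil+1$ otherwise. Let $\mathcal E$ be the event that

- $1\le\delta_h/p^{x_h-x_{h-1}}\le2$ for $h\le k'$;
- $\lambda_{jh}^2\le p^{-\ell_n}$ for all $j$ and $k^0<h\le k'$;
- $\sum_{h>k'}\|\lambda_h\|^2\le Cp\,\theta_{k'}$.

The first requirement has prior probability at least $e^{-Cp}$. Given the first, the second has probability at least $e^{-Cp}\prod_{k^0<h\le k'}p^{-p(\ell_n-x_h)_+/2}$. The third has conditional probability at least $1/2$ for large $C$. This follows from Markov's inequality, because $\sum_{h>k'}\theta_h/\theta_{k'}$ is finite and its law does not depend on $n$. On $\mathcal E$, the matrix $R=\sum_{h>k^0}\lambda_h\lambda_h^{\mathrm T}$ has trace at most $C(p/n)^{1/2}$.

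For $\tau\ge1$ one has $\tau^{1/2}f(\tau^{1/2}u)\ge\tau^{-\nu/2}f(u)$. Moreover, the prior density of $\sigma_j^2$ is bounded below on $[b^{-1},b]$. On $\mathcal E$, the conditional prior density of $(\lambda_1,\dots,\lambda_{k^0},\Sigma)$ is therefore at least $e^{-Cp}\prod_{h\le k^0}p^{-p\nu x_h/2}$ times the density of the truth. Hence
$$m\ge e^{-Cp}\,p^{-p\Phi_n(t)/2}\,\bar m .$$
Here $\Phi_n$ is (2) with $\ell_n$ in place of $\ell$. The density $\bar m$ is that of data with covariance $\Omega^0+R$, where $R$ is drawn from $\Pi(\cdot\mid\mathcal E)$ independently of the truth.

For fixed $\Omega^0$ and $R$, let $q_0$ and $q_R$ be the Gaussian densities of $Y$ with covariances $\Omega^0$ and $\Omega^0+R$. If $r_1,\dots,r_p$ are the eigenvalues of $(\Omega^0)^{-1}R$, then
$$\int\frac{q_0^2}{q_R}=\prod_{i=1}^p\Big(1+\frac{r_i^2}{1+2r_i}\Big)^{n/2}\le\exp\{n(b\,\mathrm{tr}R)^2/2\}\le e^{Cp}.$$
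Joint convexity of $(u,v)\mapsto u^2/v$ gives $\int m_0^2/\bar m\le e^{Cp}$. By Markov's inequality, (4) holds with $B_n=\frac12\Phi_n(t)\,p\log p+Cp$.

If $\ell=1$, then $t=0$ and $\Phi^*=0$. For $p<n$ this gives $B_n=o(p\log p)=o(n\log n)$. For $p\ge n$ one has $\Phi_n(0)=0$, so $B_n=Cp=o(n\log n)$. $\square$

## 3. Dimension recovery and shrinkage in the posterior

Let $\tau_{(1)}\le\tau_{(2)}\le\cdots$ be the ordered precisions, and let $P^0$ be the projection onto the column space of $\Lambda^0$. The $o(1)$ terms in the next theorem are bounded by a single deterministic sequence tending to zero.

**Theorem 1.** *Assume Conditions 1 and 2, and let $S$ index the $k^0$ smallest precisions. The following statements hold a posteriori.*

*(i) All eigenvalues of $\Lambda_S^{\mathrm T}\Lambda_S$ equal $p^{1+o(1)}$, whereas*
$$\|(I-P^0)\Lambda_S\|^2\le p^{o(1)},\qquad\|\Lambda_{S^c}\|^2\le p^{o(1)}.$$

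*(ii) For some $t\in\mathcal T$ and all $i$,*
$$\min\Big\{\frac{\log\tau_{(i)}}{\log p},\ \ell\Big\}=\min\{(t+i-k^0)_+,\ \ell\}+o(1). \tag{5}$$
*Moreover, $\tau_{(k^0+1)}/\tau_{(k^0)}=p^{1+o(1)}$.*

*(iii) If $k=\infty$, then $S=\{1,\dots,k^0\}$, and (5) also holds with $\tau_i$ in place of $\tau_{(i)}$.*

By (i), for every fixed $0<\gamma<1$, exactly $k^0$ columns have squared norm above $p^\gamma$, and their span estimates the true loading space consistently. The remaining columns are small jointly, even when there are infinitely many. No stochastic order of the prior is needed.

Part (ii) is illustrated in Table 1. It shows that the posterior can shrink by a factor of only about $p$ per column. It also shows when the redundant columns drag the true ones along. For $k=\infty$, the right derivative of $\Phi$ at zero is $\nu+1-\lceil\ell\rceil$. With the usual choice $\nu=3$, the true factors therefore have variances $\theta_h=p^{o(1)}$ if $n\le p^5$. If $n\ge p^{7+c}$, then $\theta_{k^0}$ vanishes polynomially, although its column carries a true factor. In that range the dimension should be read from the loadings, since small values of $\theta_h$ can mislead.

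| $n$ | $\ell$ | $t$ | $h=1$ | $h=2$ | $h=3$ | $h=4$ | $h=5$ |
|---|---|---|---|---|---|---|---|
| $p$ | 1 | 0 | 0 | 0 | 1 | $\ge1$ | $\ge1$ |
| $p^2$ | 1.5 | 0 | 0 | 0 | 1 | $\ge1.5$ | $\ge1.5$ |
| $p^4$ | 2.5 | 0 | 0 | 0 | 1 | 2 | $\ge2.5$ |
| $p^{10}$ | 5.5 | 1 | 0 | 1 | 2 | 3 | 4 |
| $p^{18}$ | 9.5 | 2 | 1 | 2 | 3 | 4 | 5 |

*Table 1. Posterior limits of $\log\tau_h/\log p$, or lower bounds on them, given by Theorem 1 for $k=\infty$, $k^0=2$ and $\nu=3$.*

The proof rests on four lemmas, all under Conditions 1 and 2. Two standard facts are used. The first is the uniform law of large numbers over half-spaces and slabs, with exponential error bounds (Vapnik and Chervonenkis, 1971). The second is that an $n\times p$ standard Gaussian matrix $W$ satisfies (Vershynin, 2018, Theorem 4.6.1)

$$
\mathrm{pr}\big[\|W^{\mathrm T}W/n-I\|>C\{(x/n)^{1/2}+x/n\}\big]\le2e^{-x},\qquad x\ge p. \tag{6}
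$$

Call $(\Lambda^0,\Sigma^0)$ *regular* if

- $b^{-1}I\preceq\Sigma^0\preceq bI$ and $cpI\preceq\Lambda^{0\mathrm T}\Lambda^0\preceq CpI$;
- for every $a\in\mathbb R^{k^0}$, at most $\zeta_pp$ entries of $\Lambda^0a$ have modulus below $\|a\|/\log p$.

The rows of $\Lambda^0$ have a bounded density and finite second moments. By the laws of large numbers, the truth is thus regular with probability tending to one, for suitable $c$, $C$ and $\zeta_p\to0$. With probability tending to one it also holds that

$$
\hat\Omega\preceq(C\log p)\,\Omega^0,\qquad\mu_{k^0+1}(\hat\Omega)\le C\log p,\qquad\mu_{k^0}(\hat\Omega)\ge cp. \tag{7}
$$

The first two bounds follow from (6). The third is the law of large numbers on the column space of $\Lambda^0$.

Lemma 1 localizes the posterior. Put $K=p^2$.

**Lemma 1.** *A posteriori, $\delta_h\le p\log^2p$ for all $h\le\min(k,K+1)$. If $k=\infty$, then also $\sum_{h>K}\|\lambda_h\|^2\le1$ and $\tau_h\ge e^p$ for all $h>K$. Moreover, there is a sequence $\rho=p^{o(1)}$ with $\rho\ge\log^3p$ such that, a posteriori,*

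$$
(1-\varepsilon)\Omega^0\preceq\Omega\preceq(1+\varepsilon)\Omega^0,\qquad\mu_{k^0}(\Omega)\ge p/\rho,\qquad\text{where }\varepsilon=\rho\,p^{1-\ell}. \tag{8}
$$

*Proof.* The first claim fails with prior probability at most $CK\exp(-\frac12p\log^2p)$, which is negligible.

For $k=\infty$, use the moment formula of Durante (2017),
$$\mathrm E(\theta_h^q)=\frac{\Gamma(a_1-q)}{\Gamma(a_1)}\Big\{\frac{\Gamma(a_2-q)}{\Gamma(a_2)}\Big\}^{h-1}.$$
For small $q\in(0,1)$ it decays geometrically, since $\Gamma'(a_2)>0$. Hence $\sum_{h>K}\mathrm E(\theta_h^q)$ and $\mathrm E\{(\sum_{h>K}\|\lambda_h\|^2)^q\}$ are at most $e^{-cp^2}$. By Markov's inequality, the second claim fails with probability at most $e^{-cp^2}$.

Under $Q$, the matrix $W=Y\Omega^{-1/2}$ is standard Gaussian and independent of $\Omega$. The event in (6) with $x=p\log^2p$ is negligible. If $\ell>1$, it follows that $\Omega$ lies between the multiples $1\pm p^{1-\ell+o(1)}$ of $\hat\Omega$. The same is true of $\Omega^0$, and this proves (8).

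If $\ell=1$, the same bound gives $\|W\|^2\le Cn\log^3p$. Hence $\hat\Omega\preceq(C\log^3p)\,\Omega$, and (7) gives the lower bound on $\mu_{k^0}(\Omega)$. The lower bound on $\Omega$ is trivial because $\varepsilon>1$.

For the upper bound, fix $\kappa>0$ and let $U$ be the span of $k^0+1$ leading eigenvectors of $\Omega$. In an orthonormal basis of $U$, the restriction of $W$ is a standard Gaussian matrix with $k^0+1$ columns. The squared distance of each column from the span of the others is $\chi^2_{n-k^0}$. Therefore
$$\|Wv\|^2\ge np^{-\kappa}\|v\|^2\quad\text{for all }v\in U,$$
except with probability at most $(k^0+1)(Cp^{-\kappa})^{(n-k^0)/2}$. This is negligible, as $B_n=o(n\log n)$. It follows that
$$\mu_{k^0+1}(\Omega)\le p^\kappa\mu_{k^0+1}(\hat\Omega)\le Cp^\kappa\log p.$$
For any $v$, write $\Omega^{1/2}v=v_1+v_2$ with $v_1\in U$ and $v_2\perp U$. Then
$$\|v_2\|^2\le Cp^\kappa(\log p)\|v\|^2,\qquad np^{-\kappa}\|v_1\|^2\le2\|Yv\|^2+2\|W\|^2\|v_2\|^2.$$
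Thus $\Omega\preceq p^{3\kappa}(\hat\Omega+I)\preceq p^{4\kappa}\Omega^0$ a posteriori. Letting $\kappa$ tend to zero slowly completes the proof. $\square$

Let $\mathcal A$ be the set of parameters for which (8) holds for *some* regular $(\Lambda^0,\Sigma^0)$. This set does not depend on the actual truth. On it, $\Omega\preceq2\rho\,\Omega^0$ and $\mathrm{tr}\,\Omega\le C\rho p$.

The next lemma excludes the possibility that the signal is spread thinly over many columns.

**Lemma 2.**

*(a) On $\mathcal A$, if $vv^{\mathrm T}\preceq\Omega$ and $\|v\|^2\ge\rho^3$, then $v_j^2\ge\|v\|^2/(\rho p)$ for all but $o(p)$ indices $j$, uniformly.*

*(b) Let $u\ge1$ be any deterministic sequence. A posteriori, the columns with $\|\lambda_h\|^2\le u$ form a matrix of squared norm at most $\rho^3u$.*

*(c) A posteriori, $\|\Sigma\|\le\rho^3$, and there is $S\subset\{1,\dots,K\}$ with $|S|=k^0$ and $\mu_{k^0}(\Lambda_S^{\mathrm T}\Lambda_S)\ge p\rho^{-C}$.*

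*Proof.* (a) Since $vv^{\mathrm T}\preceq2\rho\,\Omega^0$, one can write $v=\Lambda^0a+v'$ with $\|v'\|^2\le2b\rho$. Then $\|a\|\ge c\|v\|p^{-1/2}$. By regularity and $\rho\ge\log^3p$, all but $\zeta_pp$ entries of $\Lambda^0a$ exceed $2\|v\|(\rho p)^{-1/2}$ in modulus. At most $2bp/\rho$ entries of $v'$ exceed half this value.

(b) Let $L$ index these columns. Given all the $|\lambda_{jh}|$, the signs are independent and uniform under the prior. For $\xi\in\{-1,1\}^p$, the variables $\xi^{\mathrm T}\lambda_h$ are thus conditionally independent and sub-Gaussian, with variance proxies $\|\lambda_h\|^2$. For $h\in L$, conditionally,
$$\mathrm E\exp\Big\{\frac{(\xi^{\mathrm T}\lambda_h)^2}{4u}\Big\}\le\Big(1-\frac{\|\lambda_h\|^2}{2u}\Big)^{-1/2}\le\exp\Big(\frac{\|\lambda_h\|^2}{2u}\Big).$$
Outside a negligible event of probability at most $2^pe^{-\rho p}$, it follows that
$$\max_\xi\sum_{h\in L}(\xi^{\mathrm T}\lambda_h)^2\le2\,\mathrm{tr}\,\Omega+4u\rho p.$$
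On $\mathcal A$, every $v=\Lambda_La$ with $\|a\|\le1$ then satisfies $(\sum_j|v_j|)^2\le Cu\rho p$. It also satisfies $vv^{\mathrm T}\preceq\Omega$. If $\|v\|^2\ge\rho^3$, part (a) gives $(\sum_j|v_j|)^2\ge p\|v\|^2/(4\rho)$, so that $\|v\|^2\le C\rho^2u$. In either case $\|v\|^2\le\rho^3u$.

(c) Applying (a) to $\sigma_j$ times the $j$th coordinate vector shows that $\sigma_j^2<\rho^3$. Now take $u=p/\rho^5$ in (b). By (8),
$$\mu_{k^0}(\Lambda_{L^c}\Lambda_{L^c}^{\mathrm T})\ge p/\rho-\rho^3-p/\rho^2\ge p/(2\rho).$$
The trace bound gives $|L^c|\le C\rho^6$, and Lemma 1 gives $L^c\subset\{1,\dots,K\}$. The principal minors of order $k^0$ of $\Lambda_{L^c}^{\mathrm T}\Lambda_{L^c}$ sum to at least $\{p/(2\rho)\}^{k^0}$, so one of them is at least $p^{k^0}\rho^{-C}$. All eigenvalues are at most $C\rho p$, and the claim follows. $\square$

Let $\mathcal A_S$ be the part of $\mathcal A$ on which the eigenvalue bound in Lemma 2(c) holds for $S$. From now on put $x_h=\log\tau_h/\log p$. For disjoint sets $S$ and $G$, define
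$$I(S,G)=\sum_{h\in S}\{\nu(x_h)_++(-x_h)_+\}+\sum_{h\in G}(\ell-x_h)_+.$$
Say that an event *costs* $z$ if its prior probability given $\tau$ is at most
$$\exp\big[-\tfrac12\{(1-o(1))z-o(1)\}\,p\log p\big],$$
uniformly in $\tau$ and in the index sets. Lemma 3 is the upper bound that matches Proposition 1.

**Lemma 3.** *Fix $r$ and $\kappa>0$, and let $S$ and $G$ be disjoint, with $|S|=k^0$ and $|G|\le r$. Then $\mathcal A_S$ costs $I(S,G)$. If $h\in G$ and $x_h\ge1-\kappa/3$, then $\mathcal A_S\cap\{\|\lambda_h\|^2>p^\kappa\}$ costs $I(S,G)+\kappa$.*

*Proof.* Given $\tau$, the columns are independent, and $\lambda_h$ has density at most $(C\tau_h)^{p/2}$. A ball of radius $d$ in $\mathbb R^p$ has volume at most $(Cd^2/p)^{p/2}$.

*Columns in $S$.* On $\mathcal A_S$ each has squared norm at most $C\rho p$, which costs $(-x_h)_+$. Each also has squared norm at least $p\rho^{-C}$. By Lemma 2(a), $z_{jh}^2\ge\tau_h\rho^{-C}$ for all but $o(p)$ indices $j$. Since $\mathrm{pr}(z_{jh}^2\ge y)\le Cy^{-\nu/2}$ and there are at most $2^p$ sets of indices, this costs $\nu(x_h)_+$. Only one of the two costs is nonzero, so together they give the first sum in $I(S,G)$.

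*Columns in $G$.* Condition on all other columns, and put $N=\Lambda_{G^c}\Lambda_{G^c}^{\mathrm T}$. The main step is to show that, on $\mathcal A_S$, the columns in $G$ lie close to one of $p^{O(1)}$ subspaces of bounded dimension, determined by $N$.

On $\mathcal A_S$, put $D=\Sigma-\Sigma^0$, so that $-bI\preceq D\preceq pI$. By (8), the matrix
$$N+D+\Lambda_G\Lambda_G^{\mathrm T}=\Omega-\Sigma^0$$
has all eigenvalues, apart from the $k^0$ largest, in $[-b\varepsilon,b\varepsilon]$. Hence $N+D$ is within $b\varepsilon$ of a matrix of rank at most $k^0+r$.

If $D$ and $D'$ are two diagonal matrices with this property, then $D-D'$ is within $2b\varepsilon$ of a matrix of rank at most $2(k^0+r)$. So at most $2(k^0+r)$ entries of $D-D'$ exceed $2b\varepsilon$ in modulus. Fix one such $D'$, choose the exceptional entries, and place them on a grid of mesh $\varepsilon$. This yields $p^{O(1)}$ diagonal matrices $D_*$, depending only on $N$, such that every possible $D$ is within $2b\varepsilon$ of one of them.

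For that $D_*$, put $A=N+D_*$ and $\varepsilon'=3b\varepsilon$. Then
$$\mu_{k^0+1}(A+\Lambda_G\Lambda_G^{\mathrm T})\le\varepsilon',\qquad A+\Lambda_G\Lambda_G^{\mathrm T}\succeq-\varepsilon'I,\qquad\mu_{k^0}(A)\ge p^{1-o(1)},$$
where the last bound uses $N\succeq\Lambda_S\Lambda_S^{\mathrm T}$. Thus $A$ has exactly $k^0$ eigenvalues above $\varepsilon'$, whose eigenvectors span a space $V_+$, and at most $r$ eigenvalues below $-\varepsilon'$. Let $V\supset V_+$ be the span of the eigenvectors of both kinds.

Take $h\in G$, and write the component of $\lambda_h$ orthogonal to $V$ as $dw$, with $\|w\|=1$ and $w\perp V$. The Courant–Fischer theorem gives a unit vector $v+\alpha w$, with $v\in V_+$, at which the quadratic form of $A+\lambda_h\lambda_h^{\mathrm T}$ is at most $\varepsilon'$. Since $v^{\mathrm T}Aw=0$ and $w^{\mathrm T}Aw\ge-\varepsilon'$,
$$\mu_{k^0}(A)\|v\|^2+(v^{\mathrm T}\lambda_h+\alpha d)^2\le2\varepsilon'.$$
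Hence $\|v\|^2\le\varepsilon p^{-1+o(1)}$ and $|\alpha|\ge1/2$. As $\|\lambda_h\|^2\le C\rho p$, it follows that $d^2\le\varepsilon p^{o(1)}=p^{1-\ell+o(1)}$.

The vectors of norm at most $p$ that lie this close to $V$ fill a volume of at most $p^{-p\{\ell-o(1)\}/2}$. So each $h\in G$ costs $(\ell-x_h)_+$. The union over the $p^{O(1)}$ subspaces is absorbed by the $o(1)$ term. This proves the first claim.

*A large column in $G$.* If $x_h\ge1-\kappa/3$ and $\|\lambda_h\|^2>p^\kappa$, Lemma 2(a) gives $z_{jh}^2\ge p^{\kappa/2}$ for all but $o(p)$ indices $j$. At such points, the density of $\lambda_h$ is at most $(C\tau_h)^{p/2}p^{-(\nu+1)\kappa\{p-o(p)\}/4}$. When $x_h\le\ell$, the volume bound then gives the cost $\ell-x_h+(\nu+1)\kappa/2$. When $x_h>\ell$, the tail bound used for $S$ gives the cost $\nu\kappa/2$. Both exceed $(\ell-x_h)_++\kappa$. $\square$

The last lemma detects differences between orderings of the columns, which can be too small to appear in Lemma 3. With $K'=\min(k,K+1)$, the prior density of $(\log\tau_1,\dots,\log\tau_{K'})$ is proportional to

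$$
\tau_1^{a_1-a_2}\,\tau_{K'}^{a_2}\exp\Big(-\sum_{h=1}^{K'}\frac{\tau_h}{\tau_{h-1}}\Big). \tag{9}
$$

**Lemma 4.** *Fix a family of $p^{O(1)}$ permutations of the pairs $(\tau_h,\lambda_h)$, $h\le\min(k,K)$. A posteriori, none of them multiplies (9) by more than $\exp(p^{1/2})$.*

*Proof.* Integrate out $H$ and the local scales. A permutation preserves $\Omega$, the density of the columns given $\tau$, and the conditional law of the precisions after $K'$. It therefore changes the posterior density only through (9). The set on which it gains the stated factor has posterior probability at most $\exp(-p^{1/2})$ times that of its image. Summing over the family proves the claim. $\square$

*Proof of Theorem 1.* Put $\bar k=\min(k,k^0+\lceil\ell\rceil)$ and $r=\bar k+1$. There are $p^{O(1)}$ pairs $S,G\subset\{1,\dots,K\}$ as in Lemma 3. For every $\kappa>0$, Lemma 3 and Proposition 1 show that it is negligible for some pair to satisfy both $\mathcal A_S$ and $I(S,G)>\Phi^*+\kappa$. For the moment, let $S$ be the set given by Lemma 2(c). Then, a posteriori,

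$$
I(S,G)\le\Phi^*+o(1)\quad\text{for all such }G. \tag{10}
$$

*Part (ii).* Let $F$ index the $\bar k$ smallest precisions. By Lemma 1, $F\subset\{1,\dots,K\}$. Put $w_h=(x_h)_+$, with ordered values $w_{(i)}$. Since $F\setminus S$ has at least $\bar k-k^0$ elements,

$$
\begin{aligned}
I(S,F\setminus S)\ge{}&\sum_{h\in F}(-x_h)_++\nu\Big\{\sum_{h\in S}w_h-\sum_{i\le k^0}w_{(i)}\Big\}\\
&+\nu\sum_{i\le k^0}w_{(i)}+\sum_{k^0<i\le\bar k}(\ell-w_{(i)})_+.
\end{aligned}\tag{11}
$$

Both terms on the first line are nonnegative.

By Lemma 1, the path $w_0=0,w_1,w_2,\dots$ has upward steps of at most $1+o(1)$ up to index $K$. It cannot jump over a wider gap, so $w_{(i)}\le w_{(i-1)}+1+o(1)$ for $i\le\bar k$, where $w_{(0)}=0$. With $t'=\min(w_{(k^0)},k^0)$, this gives
$$w_{(i)}\ge(t'+i-k^0)_+-o(1)\quad(i\le k^0),\qquad w_{(i)}\le t'+i-k^0+o(1)\quad(k^0<i\le\bar k).$$
Term by term, the second line of (11) is therefore at least $\Phi(t')-o(1)$.

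By (10), all these inequalities between terms are equalities up to $o(1)$, both terms on the first line of (11) are $o(1)$, and $\Phi(t')=\Phi^*+o(1)$. By continuity, $t'$ is within $o(1)$ of some $t\in\mathcal T$. This proves (5) for $i\le\bar k$, and monotonicity gives it for larger $i$.

By (3), $t+1\le\ell$. Hence $x_{(k^0)}=t+o(1)$ and $x_{(k^0+1)}=t+1+o(1)$, which completes (ii). The term in braces in (11) is $o(1)$, so this gap forces $S$ to index the $k^0$ smallest precisions.

*Part (i).* The claims on $\Lambda_S$ follow from Lemma 2(c) and $\Omega\preceq2\rho\,\Omega^0$.

Fix $\kappa>0$. By the second claim of Lemma 3, it is negligible for some $S$, $G$ and $h\in G$ to satisfy all of
$$\mathcal A_S,\qquad I(S,G)\ge\Phi^*-\kappa/2,\qquad x_h\ge1-\kappa/3,\qquad\|\lambda_h\|^2>p^\kappa.$$
By the proof of (ii), the first three hold for every $h\le K$ outside $S$, with $G=(F\setminus S)\cup\{h\}$. Together with Lemma 1, this shows that every column outside $S$ has squared norm at most $p^\kappa$. Lemma 2(b) then gives $\|\Lambda_{S^c}\|^2\le\rho^3p^\kappa$, and $\kappa$ is arbitrary.

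*Part (iii).* Suppose that $S\ne\{1,\dots,k^0\}$. Let $\gamma=1+\max S$, and let $\alpha,\dots,\beta$ be the last maximal run of indices outside $S$ that precedes $\max S$. Each of $\alpha$ and $\gamma$ follows an index in $S\cup\{0\}$, so $x_\alpha,x_\gamma\le t+1+o(1)$. If $\ell>1$, then $t+1<\ell$ by (3), and this contradicts (5) at $i=k^0+2$.

If $\ell=1$, then $t=0$. The precisions in $S\cup\{0\}$ are $p^{o(1)}$, all others are at least $p^{1-o(1)}$, and $\tau_\alpha$ and $\tau_\gamma$ are $p^{1+o(1)}$. Cut the run out of the sequence. In the sum in (9), this removes the ratio $\tau_\alpha/\tau_{\alpha-1}\ge p^{1-o(1)}$ and creates the ratio $\tau_{\beta+1}/\tau_{\alpha-1}=p^{o(1)}$. Reinsert the run as follows.

- If $\tau_\beta\ge\tau_\gamma$, insert it just after $\gamma$. The ratio leading to $\alpha$ is $p^{o(1)}$, and the ratio leading to $\gamma+1$ does not increase.
- If $\tau_\beta<\tau_\gamma$, insert it just before $\gamma$, in the order $\beta,\alpha,\dots,\beta-1$. The ratio leading to $\beta$ is smaller than the old ratio leading to $\gamma$. There are at most two other new ratios, each at most $p^{o(1)}$.

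In both cases the sum decreases by at least $p^{1-o(1)}$, while the powers in (9) change by a factor $p^{O(1)}$. There are at most $2K^3$ such permutations, so Lemma 4 gives $S=\{1,\dots,k^0\}$.

Finally, $x_{k^0+1}=t+1+o(1)$. The bound on upward steps and (5) show that $\min(x_h,\ell)$ is, up to $o(1)$, at least the right side of (5) for $h\le k^0$, and at most that value for $h>k^0$. Sum over $h\le k^0$, and then over $\{k^0+1,\dots,\bar k-1\}$ together with any one later index. Comparing these sums with those of the ordered values turns each bound into an equality. $\square$

## 4. Truncation and higher dimensions

Part (iii) of Theorem 1 relies on the fact that an infinite sequence of precisions must climb again after the last true factor. A truncated sequence can instead end with a drop, which has only a polynomial cost in (9). The next result shows that this can reverse the order of the columns.

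**Theorem 2.** *Let $k>k^0$ be finite, and let $p/n$ tend to a positive finite limit. Let the truth be $(s\Lambda^0,\Sigma^0)$, where $(\Lambda^0,\Sigma^0)$ satisfies Condition 1. For all $a_1,a_2>0$ there is $s_0$, depending on the prior, on $g$ and on the limit of $p/n$, such that for every fixed $s\ge s_0$ the set $S$ in Theorem 1 equals $\{k-k^0+1,\dots,k\}$ a posteriori.*

*Proof.* Theorem 1 applies for each fixed $s\ge1$, with $\ell=1$. The constants below do not depend on $s$.

Repeat the proof of Proposition 1, with the truth in the last $k^0$ columns. Require $p\le\tau_h\le2p$ and $\max_j\lambda_{jh}^2\le1/p$ for $h\le k-k^0$, and $1\le s^2\tau_h\le2$ for the other $h$. By (9), this event has prior probability at least $e^{-Cp}$ for large $n$. On it, $\mathrm{tr}R\le k$. In the last $k^0$ columns, $\tau_h^{1/2}f(\tau_h^{1/2}u)\ge2^{-\nu/2}s^{-1}f(u/s)$. Hence (4) holds with $B_n=C_0p$, for some $C_0\ge1$.

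Taking $x=2C_0p$ in (6) gives $\hat\Omega\preceq C\Omega$ a posteriori. Also $\mu_{k^0}(\hat\Omega)\ge cs^2p$. By Theorem 1(i) and Lemma 2(c), $\Omega\preceq\Lambda_S\Lambda_S^{\mathrm T}+p^{o(1)}I$. Thus $\|\lambda_h\|^2\ge cs^2p$ for $h\in S$.

By Theorem 1(i) again, such a column equals $\Lambda^0a+v'$ with $\|a\|\ge cs$ and $\|v'\|^2\le p^{o(1)}$. The uniform law of large numbers over slabs shows that at least half of its entries exceed $cs$ in modulus. The prior probability that some column with $\tau_h\ge1/2$ has this property is at most $k2^p(Cs^{-\nu})^{p/2}$. This is negligible when $s$ is large. So, a posteriori, $\tau_h\le1/2$ for all $h\in S$.

Suppose that an index outside $S$ immediately follows one in $S$. Move all of $S$ to the end, keeping the order of the other columns. For each $h\notin S$ whose predecessor was in $S$, the ratio leading to $h$ falls from at least $2\tau_h$ to at most $\tau_h$. The saving is at least $p^{1-o(1)}$. The other ratios leading to indices outside $S$ are unchanged, and those leading to indices in $S$ are at most $p^{o(1)}$. The powers in (9) change by a factor $p^{O(1)}$. Lemma 4 therefore excludes this configuration. $\square$

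Theorem 2 holds for every pair of shapes, including the setting $(a_1,a_2)=(2,3)$ favored in Durante (2017). In this regime the posterior variances of the last $k^0$ columns exceed all earlier ones by a factor of at least $p^{1-o(1)}$. Discarding the last columns would remove exactly the true factors.

The restriction $p=o(n\log n)$ has a different origin. Giving two columns almost the same factor scores has a log-probability cost of order $n\log p$. If the sum of their loadings fits the law of the true loadings better than a single $t_\nu$ variable does, the gain is of order $p$. For large $p$ the posterior therefore splits factors.

**Theorem 3.** *Let $k=\infty$, $n\to\infty$ and $p/(n\log n)\to\infty$. Let $\Lambda^0$ have independent standard Gaussian entries, and draw the true noise variances independently from their prior, conditioned on $[b^{-1},b]$. For every fixed $M$ and every sufficiently large fixed $b$, a posteriori,*
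$$\|\Lambda_{S^c}\|^2>n^{1/2}\quad\text{for every }S\text{ with }|S|\le M.$$

*Proof.* Let $d$ be the infimum, over $a\in\mathbb R^M$, of the Kolmogorov distance between $\mathrm N(0,1)$ and the law of $\sum_{h\le M}a_hz_{1h}$. This distance tends to $1/2$ as $\|a\|\to\infty$. No such sum is standard Gaussian, since it is zero or has an infinite moment of order $\nu$. Compactness then gives $d>0$.

*An event of high prior probability.* Count $H$ among the parameters, and let $J=\{j:\sigma_j^2\le n^{1/2}\}$. Consider the event that $\sum_{h>K}\|\lambda_h\|^2\le1$, that $|J^c|\le dp/8$, and that every $S\subset\{1,\dots,K\}$ with $|S|\le M$ has the following two properties.

- For all $a$, the empirical law of $(\sum_{h\in S}a_hz_{jh})_{j\le p}$ is within $d/2$ of the law of $\sum_{h\in S}a_hz_{1h}$, in Kolmogorov distance.
- The columns of $Y-H_S\Lambda_S^{\mathrm T}$ indexed by $J$ form a matrix of squared norm at most $Cp(\|\Lambda_{S^c}\|^2+n^{1/2})$.

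These four requirements are controlled, in turn, by the prior bound in the proof of Lemma 1, a binomial bound, the Vapnik–Chervonenkis inequality, and (6). They fail with $Q$-probability at most $e^{-c_Mp}$, where $c_M>0$ does not depend on $b$.

*The event implies the conclusion.* Suppose that some $S$ violates the conclusion. After removing its indices beyond $K$, one has $\|\Lambda_{S^c}\|^2\le n^{1/2}+1$. Let $H^0$ be the matrix of true factors, and let $v$ be the first column of $H^0(H^{0\mathrm T}H^0)^{-1}$. With probability tending to one, $\|v\|^2\le2/n$ and $\|Y-H^0\Lambda^{0\mathrm T}\|^2\le Cbp$.

Then $Y^{\mathrm T}v$ is within $o(p^{1/2})$ of the first column of $\Lambda^0$. On the coordinates in $J$, it is also within $o(p^{1/2})$ of $\Lambda_SH_S^{\mathrm T}v$. The empirical law of the entries of $\Lambda_SH_S^{\mathrm T}v$ is therefore within $d/8+o(1)$ of $\mathrm N(0,1)$. Together with the first property above, this contradicts the definition of $d$.

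*Transfer to the posterior.* It remains to prove (4) with $B_n=c_Mp/2$. Take $b$ so large that $[b^{-1},b]$ has prior probability at least $e^{-c_M/4}$. Then $m\ge e^{-c_Mp/4}m'$, where $m'$ is the marginal density under the prior $\Pi'$ whose noise variances are conditioned on this interval. By Markov's inequality, it suffices to show that $\mathrm{KL}(m_0,m')=o(p)$.

Fix $L$, and divide the first $k'=k^0L$ columns into $k^0$ groups of size $L$. Put $\tau_*=L\nu/(\nu-2)$. Modify $\Pi'$ in three steps, recording the Kullback–Leibler divergence added by each.

1. Condition on $|\tau_h/\tau_*-1|\le1/L$ for $h\le k'$, on $1\le\delta_h/p^{1/2}\le2$ for $k'<h\le k'+4$, and on $\sum_{h>k'+4}\theta_h\le C\theta_{k'+4}$. This adds $O(p^{1/2})$.

2. Let $H^0$ consist of the first column of $H$ in each group. Draw each other column in the group as that column plus $\mathrm N(0,p^{-2}I)$ noise. Draw columns $k'+1,\dots,k'+4$ of $H$ from $\mathrm N(0,p^{-2}I)$. This adds $O(n\log p)=o(p)$.

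3. Given $\tau$ and the local scales, the sum of the loadings in a row of a group is $\mathrm N(0,V)$, where $V=\sum_h(\tau_h\phi_{jh})^{-1}$ and $h$ runs over the group. Replace this law by $\mathrm N(0,1)$, and keep the law of the loadings given their sum. This adds at most $k^0p\,\kappa_L$, where $\kappa_L$ is the largest value of $\mathrm E(V+V^{-1}-2)/2$ over the allowed $\tau$.

As $L\to\infty$, $V\to1$ in mean, and $V^{-1}\le CL^{-1}\sum_h\phi_{jh}$ is uniformly integrable. Hence $\kappa_L\to0$.

Call the matrix of group sums $\Lambda^0$. Under the modified law, $(H^0,\Lambda^0,\Sigma)$ has exactly the law of the truth. The loadings in the first $k'+4$ columns have bounded second moments, and $\sum_{h>k'+4}\theta_h=O(p^{-2})$. So the Frobenius norm satisfies $\mathrm E\|H\Lambda^{\mathrm T}-H^0\Lambda^{0\mathrm T}\|_F^2=O(n/p)$. The chain rule and the data processing inequality now give
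$$\mathrm{KL}(m_0,m')\le k^0\kappa_L\,p+o(p)+\frac b2\,\mathrm E\|H\Lambda^{\mathrm T}-H^0\Lambda^{0\mathrm T}\|_F^2=k^0\kappa_L\,p+o(p).$$
Since $L$ is arbitrary, the divergence is $o(p)$. $\square$

The truth in Theorem 3 satisfies Condition 1. When $p$ grows at most polynomially in $n$, the conclusion contradicts Theorem 1(i), and it does so even if $k^0$ is replaced by the larger number $M$.

## 5. Discussion

Durante (2017) asked how the shrinkage of the multiplicative gamma process depends on its hyperparameters, and whether the posterior recovers the model dimension. For a fixed number of dense random factors, with $p$ at least a power of $n$ and $p=o(n\log n)$, the dimension is recovered for all admissible $(a_1,a_2)$. The polynomial orders of posterior shrinkage are governed by the exponential tail of the increments, the degrees of freedom $\nu$, and the growth of $n$ relative to $p$. Truncation leaves recovery intact, but it can change which columns hold the factors.

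The results concern the exact posterior, and say nothing about how quickly a Gibbs sampler reaches it. They are accurate up to factors $p^{o(1)}$. In particular, they do not assert consistency for $\Omega$ when $\ell=1$, and they do not identify $t$ when $\mathcal T$ is an interval. They also do not cover weak or exactly sparse factors, a growing true rank, or the boundary where $p$ is of order $n\log n$.
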